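\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CN}{\overline{\mathcal{N}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}

\title{One Missing Edge Destroys Uniform Universality of the\\ One-Dimensional NTM Network in the Deep BSDE Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NTM-DBSDE solver of Hu, Long and Zhou approximates the gradient of each value function in an $N$-player game by a graph-sparse network from $\R^N$ to $\R^N$ that keeps one scalar per vertex. We prove that, on connected graphs with $N\geq2$, this network is universal in the uniform norm if and only if the graph is complete. With a single edge missing, no depth, channel width or continuous activation lets it turn a spherical shell inside out.

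The bound is exact for outward radial fields. On a connected non-complete graph, with ReLU activation and at least two channels, the optimal error is half the largest drop of the radial profile. The same formula holds on the complete graph for up to $N$ channels, whereas $4N+2$ channels approximate every unimodal profile. On every connected non-complete graph, we construct a stochastic differential game whose value gradients, near the initial time, cannot be approximated with relative uniform error below $1/2-\delta$, for any prescribed $\delta>0$. One scalar skip connection from input to output restores universality on every connected graph.
\end{abstract}

\section{Introduction}

In a stochastic differential game on a graph, each player interacts directly with its neighbors only. The Non-Trainable Modification (NTM) architecture of Hu, Long and Zhou \cite{HLZ} builds this structure into a neural network by freezing at zero every weight between non-adjacent vertices. Their universal approximation theorem \cite[Section~3.2]{HLZ} concerns static games with contractive best responses, and it requires each vertex to store both a state and an action.

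The solvers in \cite{HLZ} go beyond that theorem: they treat dynamic games, and they use the one-dimensional NTM, which stores a single scalar per vertex. In the Deep BSDE solver \cite[Section~3.4]{HLZ}, based on \cite{EHJ,HH}, this network must output the whole gradient of a value function. Once the depth reaches the diameter of the graph, every output can depend on every input, so one may hope that enough depth makes up for the frozen weights. Determining the expressivity class of NTM is posed as an open problem in \cite[Section~5]{HLZ}.

This paper shows that depth does not make up for even one missing edge. Consider the gradient field
\begin{equation}\label{eq:f0}
f_0(x)=(1-|x|^2)\,x
\end{equation}
on the unit ball of $\R^N$. On any connected graph other than the complete one, the infimum of the uniform error over all depths, channel widths and weights is exactly half the norm of $f_0$.

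\smallskip
\noindent\textbf{Related Literature.}
Topological limits of narrow networks go back to Hanin and Sellke \cite{HS} and Johnson \cite{J}. For ReLU and injective activations, they show that a network no wider than its input cannot produce bounded level sets; see \cite{BD} for a related maximum principle. Nested spheres are used against neural ODEs in \cite{DDT}. Stronger width bounds for vector outputs appear in \cite{Hw,CW}, again for monotone activations. Narrow residual networks are studied in \cite{KKW} under restrictions on the parameters, and in \cite{ZZY} for blocks with one neuron.

The closest work is that of Ren and Lim \cite{RL}, who follow linking numbers through the layers. They show that narrow networks with monotone activations cannot undo a link, and that the obstruction disappears once a layer can fold space, as $z_1\mapsto|z_1|$ does. An NTM layer has arbitrarily many hidden units and can fold, so these results do not apply to it. We borrow from this literature the ideas of nested spheres, of tracking a degree layer by layer, and of a maximum principle. The additional ingredient is a parity relation between two degrees, which makes the argument valid for folding layers. It requires only one coordinate of each layer to be monotone in one direction.

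For graph networks, Loukas \cite{L} proves universality with node identifiers and unbounded width once the depth reaches the diameter. The lower bounds of \cite{L,RM} are trade-offs between depth and finite-precision memory. Our bound holds for exact real arithmetic and does not weaken with depth. Our positive results use the approximation of diffeomorphisms by narrow networks, a method developed in \cite{T,LLS,Hw}.

\smallskip
\noindent\textbf{Main Contributions.}
The results concern uniform approximation by the vector-valued one-dimensional NTM on connected graphs with $N\geq2$ vertices.
\begin{enumerate}[(i)]
\item \textbf{A lower bound at every depth.} Layers that each omit one input--output dependence cannot turn a shell inside out, whatever their other structure (Theorem~\ref{thm:lower}).
\item \textbf{Sharpness.} On non-complete graphs, we find the optimal error of every outward radial field, for ReLU and at least two channels. On the complete graph, the least channel width that approximates $f_0$ lies between $N+1$ and $4N+2$ (Theorem~\ref{thm:radial}).
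\item \textbf{Games on every graph.} Value gradients of games with nearest-neighbor interactions come arbitrarily close to $f_0$. Hence the network approximates the value gradients of all such games on $G$ if and only if $G$ is complete (Theorem~\ref{thm:games}).
\item \textbf{A one-parameter repair.} Adding a trainable multiple of the input to the output gives universality with two ReLU channels (Proposition~\ref{prop:positive}).
\end{enumerate}

\smallskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:setup} describes the games and the network. Section~\ref{sec:express} states the approximation results, and Section~\ref{sec:games} applies them to games. Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendix~\ref{app}.

\smallskip
\noindent\textbf{Common notations.}
We write $[N]=\{1,\dots,N\}$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The closed Euclidean unit ball of $\R^N$ is $\B$, its boundary is $S$, and $\theta,\theta'$ always denote points of $S$. For a continuous vector field, $\|f\|:=\max_{x\in\B}|f(x)|$. Smooth means $C^\infty$.

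\section{Games on Graphs and the NTM Architecture}\label{sec:setup}

Throughout, $G$ is a connected simple undirected graph on $[N]$, with $N\geq2$. We write $p\simeq q$ if $p=q$ or if $p$ and $q$ are adjacent. A matrix $W$ is \emph{masked} if $W_{pq}=0$ whenever $p\not\simeq q$.

\subsection{The Game Setup}

We use a subclass of the games in \cite[Section~2.1]{HLZ}. Given independent Brownian motions $W^1,\dots,W^N$, player $i$ chooses a progressively measurable, square-integrable control $\alpha^i$. Its state and cost are
\begin{equation}\label{eq:game}
\ud X^i_t=\big((BX_t)_i+\alpha^i_t\big)\ud t+\ud W^i_t,\qquad
J^i(\alpha)=\E\int_0^T\Big(\frac R2(\alpha^i_t)^2+h^i(t,X^i_t)\Big)\ud t .
\end{equation}
Here $B$ is symmetric and masked, $R>0$, and each $h^i$ is smooth and compactly supported on $[0,T]\times\R$. With $\mathcal L=\frac12\Delta+Bx\cdot\nabla$, the Hamilton--Jacobi--Bellman system reads
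\begin{equation}\label{eq:HJB}
\partial_tv^i+\mathcal Lv^i+h^i(t,x_i)-R^{-1}H^i(\nabla v)=0,\qquad v^i(T,\cdot)=0,
\end{equation}
where $H^i(\nabla v):=\frac12(\partial_iv^i)^2+\sum_{j\neq i}\partial_jv^j\,\partial_jv^i$.

A solution is \emph{regular} if it is of class $C^{1,2}$ and is bounded together with its first two spatial derivatives. The feedbacks $\hat\alpha^i=-R^{-1}\partial_iv^i$ are then bounded and Lipschitz in $x$, and It\^o's formula gives
\[
J^i(\alpha^i,\hat\alpha^{-i})=\E\,v^i(0,X_0)+\frac R2\,\E\int_0^T\big(\alpha^i_t-\hat\alpha^i(t,X_t)\big)^2\ud t .
\]
Thus $\hat\alpha=(\hat\alpha^1,\dots,\hat\alpha^N)$ is a Markovian Nash equilibrium with value functions $v^i$. The Deep BSDE method assigns to each player $i$ and each grid time $t$ a network whose target is $\nabla v^i(t,\cdot):\R^N\to\R^N$.

\subsection{The Vector-Valued One-Dimensional NTM}

\begin{defn}[{\cite[Sections~3.1 and~3.4]{HLZ}}]
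An \emph{NTM layer} with channel width $M$ is a map $F:\R^N\to\R^N$ of the form
\begin{equation}\label{eq:layer}
F_p(z)=\sum_{r=1}^M g_{pr}\,\sigma\Big(\sum_{q\simeq p}w_{pr,q}\,z_q+s_{pr}\Big)+b_p,\qquad p\in[N].
\end{equation}
The class $\NN(G,M)$ consists of all compositions of finitely many such layers, followed by an affine map with a masked matrix. Unless stated otherwise, $\sigma=\mathrm{ReLU}$.
\end{defn}

Neither the depth nor the size of the weights is restricted. We denote by $\CN(G,M)$ the closure of $\NN(G,M)$ under locally uniform convergence, and we set
\[
\Err_{G,M}(f):=\inf_{\Phi\in\NN(G,M)}\|\Phi-f\|.
\]
This quantity is $1$-Lipschitz in $f$ and satisfies $\Err_{G,M}(cf)=|c|\,\Err_{G,M}(f)$ for $c\in\R$. Our lower bounds hold under the condition
\begin{equation}\label{eq:sparse}
G\text{ is not complete},\quad\text{or}\quad M\leq N.
\end{equation}
All NTM-DBSDE experiments in \cite{HLZ} satisfy \eqref{eq:sparse}, since they have $N=10$ and $M\leq3$.

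\section{Expressivity Analysis}\label{sec:express}

\subsection{A Lower Bound Independent of Depth}

Only one property of the layers enters the lower bound.

\begin{defn}
A continuous map $F:\R^N\to\R^N$ is \emph{one-sided} if there are unit vectors $c,e$ such that $t\mapsto c\cdot F(z+te)$ is nondecreasing for every $z\in\R^N$.
\end{defn}

Every affine map is one-sided. Under \eqref{eq:sparse}, so is every NTM layer. Indeed, if $p\not\simeq q$, then $F_p$ does not depend on $z_q$, whatever the continuous activation. If $M\leq N$, consider the $M$ weight vectors $w_{1r}\in\R^N$ of $F_1$. If they do not span $\R^N$, then $F_1$ is constant in some direction. Otherwise they form a basis, so some unit vector $e$ satisfies $g_{1r}\,(w_{1r}\cdot e)\geq0$ for all $r$. Since ReLU is nondecreasing, so is $F_1$ along $e$.

\begin{thm}\label{thm:lower}
Let $N\geq2$ and $0<r_0<r_1$. Let $f$ be a continuous vector field on the shell $\{r_0\leq|x|\leq r_1\}\subset\R^N$ with $x\cdot f(x)\geq0$ throughout. Then every finite composition $\Phi$ of one-sided maps satisfies
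\begin{equation}\label{eq:lower}
\max_{r_0\leq|x|\leq r_1}|\Phi(x)-f(x)|\ \geq\ \frac12\Big(\min_{\theta}\ \theta\cdot f(r_0\theta)-\max_{\theta}|f(r_1\theta)|\Big).
\end{equation}
In particular, under \eqref{eq:sparse}, this holds for every $\Phi\in\NN(G,M)$.
\end{thm}

When the right-hand side is positive, the image of the inner sphere surrounds the image of the outer one. This occurs for every potential well that flattens out. If $u\in C^1(\R^N)$ satisfies $x\cdot\nabla u(x)>0$ for $x\neq0$ and $\nabla u\to0$ at infinity, then \eqref{eq:lower} is a positive bound for $f=\nabla u$ once $r_1$ is large.

\begin{rem}[Other architectures]
The vectors $c,e$ may change from layer to layer. The bound therefore survives dense affine layers, masks that vary with the depth but are never full, and residual connections around layers with a missing edge.

Applied in dimension $Nd$, it also covers message-passing networks with $d$ input and $d$ output features per vertex. It suffices that the network be a composition of continuous blocks $(\R^d)^N\to(\R^d)^N$, each with receptive radius less than $\mathrm{diam}(G)$. The blocks may be arbitrarily wide inside.
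\end{rem}

\subsection{Maps That Can Be Approximated}

Call a map \emph{ray-monotone} if it has the form $r\theta\mapsto\varrho(r,\theta)\theta$, where $\varrho$ is continuous on $[0,\infty)\times S$, nondecreasing in $r$, and zero at $r=0$.

\begin{prop}\label{prop:positive}
Let $G$ be connected, $\sigma=\mathrm{ReLU}$ and $M\geq2$.
\begin{enumerate}[(i)]
\item The class $\CN(G,M)$ is closed under composition. It contains all affine maps, all smooth diffeomorphisms of $\R^N$, all ray-monotone maps, and the gradients of all convex functions in $C^1(\R^N)$.
\item The maps $x\mapsto\Phi(x)+\gamma x$, with $\Phi\in\NN(G,2)$ and $\gamma\in\R$, are dense in $C(\B;\R^N)$.
\end{enumerate}
\end{prop}

Part (i) shows that convex value functions meet no obstruction, in agreement with the linear-quadratic experiments of \cite{HLZ}. In part (ii), the skip connection bypasses the whole network, so the result is not presented as a composition of one-sided maps.

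\subsection{The Exact Error for Radial Fields}

Let $\varphi:[0,1]\to[0,\infty)$ be continuous with $\varphi(0)=0$. Define the outward radial field with profile $\varphi$, and the largest drop of $\varphi$, by
\[
f_\varphi(r\theta):=\varphi(r)\theta,\qquad D(\varphi):=\max_{0\leq r\leq r'\leq1}\big(\varphi(r)-\varphi(r')\big).
\]
The profile is \emph{unimodal} if it is nondecreasing on some $[0,r_*]$ and nonincreasing on $[r_*,1]$.

\begin{thm}\label{thm:radial}
Let $G$ be connected with $N\geq2$, let $\sigma=\mathrm{ReLU}$ and $M\geq2$, and let $\varphi$ be as above.
\begin{enumerate}[(i)]
\item If $G$ is not complete, or if $M\leq N$, then $\Err_{G,M}(f_\varphi)=D(\varphi)/2$.
\item If $G$ is complete, $M\geq4N+2$ and $\varphi$ is unimodal, then $\Err_{G,M}(f_\varphi)=0$.
\end{enumerate}
\end{thm}

For these targets, a path with two channels is as expressive as the complete graph minus one edge with any number of channels. Both approximate $f_\varphi$ precisely when its potential is convex.

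The field \eqref{eq:f0} has the unimodal profile $r(1-r^2)$, so part (i) gives the error $\|f_0\|/2=1/(3\sqrt3)$. Any smaller error requires every edge and more than $N$ channels, which removes the parameter saving of NTM.

\begin{rem}[Mean-square error]
Suppose that $\|\Phi-f\|\geq\varepsilon$ and that $\Phi-f$ is $\Lambda$-Lipschitz on $\B$. Then $|\Phi-f|\geq\varepsilon/2$ on a ball of radius $s=\min\{1/2,\varepsilon/(4\Lambda)\}$ inside $\B$, so the mean of $|\Phi-f|^2$ over $\B$ is at least $\varepsilon^2s^N/4$. Under \eqref{eq:sparse}, networks that converge to $f_0$ in mean square must therefore have diverging Lipschitz constants. Without a Lipschitz bound we claim no mean-square obstruction; compare the $L^p$ density results of \cite{BG,LLS}.
\end{rem}

\section{Consequences for Games on Graphs}\label{sec:games}

It remains to rule out the possibility that the locality of a game protects its value functions from Theorem~\ref{thm:lower}. The next result shows that, on any connected graph, value gradients can approach any polynomial gradient.

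\begin{prop}\label{prop:realize}
Let $G$ be connected, let $T,\delta>0$, and let $u$ be a polynomial on $\R^N$. There are a game \eqref{eq:game} on $G$ and $t_0>0$ such that \eqref{eq:HJB} has a unique regular solution, and
\[
\|\nabla v^i(t,\cdot)-\nabla u\|\leq\delta,\qquad\forall i\in[N],\ t\in[0,t_0].
\]
\end{prop}

The construction uses a mean-reverting drift along a spanning tree, time-dependent state costs, and a large control cost $R$.

\begin{thm}\label{thm:games}
Let $G$ be connected with $N\geq2$, and let $T>0$.
\begin{enumerate}[(i)]
\item For every $\delta>0$, there are a game \eqref{eq:game} on $G$ with a regular solution and $t_0>0$ with the following property. For $t\leq t_0$, each map $f$ among $\nabla v^1(t,\cdot),\dots,\nabla v^N(t,\cdot)$ and $\hat\alpha(t,\cdot)$ is nonzero on $\B$, and
\[
\Err_{G,M}(f)\geq\Big(\frac12-\delta\Big)\|f\|\qquad\text{for every $M$ such that \eqref{eq:sparse} holds.}
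\]
\item The following statements are equivalent:
\begin{enumerate}[(a)]
\item $G$ is complete;
\item $\inf_M\Err_{G,M}(f)=0$ for every $f\in C(\B;\R^N)$;
\item $\inf_M\Err_{G,M}(\nabla v^i(0,\cdot))=0$ for every $i$ and every game \eqref{eq:game} on $G$ with a regular solution.
\end{enumerate}
\end{enumerate}
\end{thm}

The game in part (i) does not depend on the depth or the channel width. The bound for $\hat\alpha$ shows that the obstruction also affects a single network that outputs the strategies of all players.

\section{Conclusion and Future Studies}\label{sec:conclusion}

The approximation theorem of \cite{HLZ} has no uniform counterpart for general value gradients and the network used in NTM-DBSDE, unless the graph is complete. For outward radial fields we determined the resulting loss exactly, and one skip connection removes it.

Our argument uses that the input, the hidden states and the output have the same dimension. It does not decide whether the scalar-output network used for direct parameterization in \cite{HLZ} is universal on every connected graph. Two further questions remain open: a description of $\CN(G,M)$ beyond radial fields, and the exact channel width needed for $f_0$ on the complete graph.

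\appendix
\section{Proofs of Theorems and Propositions}\label{app}

\subsection{Proof of Theorem~\ref{thm:lower}}

All degrees of maps $S\to S$ are taken modulo $2$. The degree is a homotopy invariant, and a map of degree $1$ is surjective. We also use Borsuk's theorem: a continuous odd map $S\to S$ has odd degree \cite[Proposition~2B.6]{Ha}.

\begin{proof}
Write $\Phi=F_K\circ\dots\circ F_1$ with each $F_k$ one-sided, and let $\Phi_k=F_k\circ\dots\circ F_1$, with $\Phi_0$ the identity. Set
\[
m_0=\min_\theta\ \theta\cdot f(r_0\theta),\qquad m_1=\max_\theta|f(r_1\theta)|.
\]
Let $\varepsilon$ be the left-hand side of \eqref{eq:lower}, and suppose that $2\varepsilon<m_0-m_1$.

\smallskip
\noindent\textbf{Step 1: Pairs of inputs that never collide.}
For all $\theta,\theta'$ and $r\in[r_0,r_1]$,
\begin{gather}
|\Phi(r_0\theta)|\geq m_0-\varepsilon>m_1+\varepsilon\geq|\Phi(r_1\theta')|,\label{eq:sep1}\\
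\theta\cdot\big(\Phi(r_0\theta)-\Phi(-r\theta)\big)\geq m_0-2\varepsilon>0,\notag
\end{gather}
where the second line uses $-\theta\cdot f(-r\theta)\geq0$. Two inputs with the same image under $\Phi_k$ have the same image under $\Phi$. Hence, for $0\leq k\leq K$,
\begin{equation}\label{eq:sep2}
\Phi_k(r_0\theta)\neq\Phi_k(r_1\theta'),\qquad \Phi_k(r_0\theta)\neq\Phi_k(-r\theta).
\end{equation}

\smallskip
\noindent\textbf{Step 2: A parity relation.}
By \eqref{eq:sep2}, the formula
\[
\Gamma_k(\theta,\theta')=\frac{\Phi_k(r_0\theta)-\Phi_k(r_1\theta')}{|\Phi_k(r_0\theta)-\Phi_k(r_1\theta')|}
\]
defines a continuous map $S\times S\to S$. Put
\[
\lambda_k=\deg\Gamma_k(\theta,\cdot),\qquad \mu_k=\deg\Gamma_k(\cdot,\theta').
\]
Since $S$ is connected, neither degree depends on the fixed argument. Thus $\lambda_k$ records whether the image of the outer sphere surrounds that of the inner sphere, and $\mu_k$ records the reverse.

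By the K\"unneth formula, the two factors form a basis of $H_{N-1}(S\times S;\mathbb Z/2)$. The antidiagonal $\{(\theta,-\theta)\}$ projects homeomorphically onto each factor, so its class is their sum. The map $\theta\mapsto\Gamma_k(\theta,-\theta)$ therefore has degree $\lambda_k+\mu_k$. By \eqref{eq:sep2}, the maps
\[
\theta\mapsto\frac{\Phi_k(r_0\theta)-\Phi_k(-r\theta)}{|\Phi_k(r_0\theta)-\Phi_k(-r\theta)|},\qquad r\in[r_0,r_1],
\]
form a homotopy from this map, at $r=r_1$, to an odd map, at $r=r_0$. Borsuk's theorem yields
\begin{equation}\label{eq:parity}
\lambda_k+\mu_k=1\pmod 2,\qquad 0\leq k\leq K.
\end{equation}

\smallskip
\noindent\textbf{Step 3: One layer exchanges the two spheres.}
For $s\in[0,1]$, the vector $sr_0\theta-r_1\theta'$ is nonzero. Hence $\Gamma_0(\theta,\cdot)$ is homotopic to the antipodal map, and $\lambda_0=1$. By \eqref{eq:sep1}, the vector $\Phi(r_0\theta)-s\Phi(r_1\theta')$ is also nonzero. Hence $\Gamma_K(\theta,\cdot)$ is homotopic to a constant, and $\lambda_K=0$.

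There is thus an index $k$ with $\lambda_{k-1}=1$ and $\lambda_k=0$. By \eqref{eq:parity}, $\mu_k=1$.

\smallskip
\noindent\textbf{Step 4: That layer cannot be one-sided.}
Let $c,e$ be the unit vectors associated with $F_k$, and let $\theta'_*$ maximize $c\cdot\Phi_k(r_1\theta')$ over $\theta'\in S$. Since $\mu_k=1$, some $\theta$ satisfies $\Gamma_k(\theta,\theta'_*)=c$, and so
\[
c\cdot\Phi_k(r_0\theta)>c\cdot\Phi_k(r_1\theta'_*).
\]
Since $\lambda_{k-1}=1$, some $\theta'$ satisfies $\Gamma_{k-1}(\theta,\theta')=-e$. This means that $\Phi_{k-1}(r_1\theta')=\Phi_{k-1}(r_0\theta)+te$ with $t>0$. Applying $F_k$ and using that it is one-sided gives
\[
c\cdot\Phi_k(r_1\theta')\geq c\cdot\Phi_k(r_0\theta)>c\cdot\Phi_k(r_1\theta'_*),
\]
which contradicts the choice of $\theta'_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:positive}}

We use the classical fact that finite sums of functions $a\,\sigma(w\cdot z+b)$, with $\sigma=\mathrm{ReLU}$, are uniformly dense in the continuous functions on any compact subset of $\R^N$ \cite{LLPS}. Step~3 is the flow argument of \cite{T,LLS}, included for completeness.

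\begin{proof}
\noindent\textbf{Step 1: Composition and affine maps.}
Since $t=\sigma(t)-\sigma(-t)$, every masked affine map is a layer with two channels. Hence $\NN(G,M)$ is closed under composition, and so is its closure.

Let $E_{pq}$ be the matrix units. The matrix $I+tE_{pq}$ is masked for each edge $pq$. For distinct $p,q,r$,
\[
(I+E_{pq})(I+tE_{qr})(I-E_{pq})(I-tE_{qr})=I+tE_{pr}.
\]
By induction on the graph distance, $\NN(G,M)$ contains $I+tE_{pr}$ for all $p\neq r$. Together with diagonal matrices and translations, these generate all affine maps.

\smallskip
\noindent\textbf{Step 2: Residual maps with one neuron.}
Let $A(z)=z+a\,\sigma(w\cdot z+b)$ with $a,w\in\R^N\setminus\{0\}$, and fix an edge $pq$. There is an invertible matrix $C$ whose $q$-th row is $w$ and whose rows other than $p,q$ are orthogonal to $a$. Indeed, if $w\cdot a\neq0$, complete $w$ by a basis of $a^\perp$. If $w\cdot a=0$, extend $w$ to a basis of $a^\perp$ and take $a$ as row $p$. Then
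\[
C A(C^{-1}y)=y+(Ca)\,\sigma(y_q+b),
\]
and $Ca$ is supported on $\{p,q\}$. On any compact set, $y_j=\sigma(y_j+s)-s$ for large $s$, so this map agrees there with a two-channel layer. By Step~1, $A\in\CN(G,M)$.

\smallskip
\noindent\textbf{Step 3: Diffeomorphisms.}
Let $V_1,\dots,V_J$ be vector fields of the form $a\,\sigma(w\cdot z+b)$. They are globally Lipschitz, so as $\tau\to0$,
\[
(I+\tau V_J)\circ\dots\circ(I+\tau V_1)(z)=z+\tau\sum_jV_j(z)+O\big(\tau^2(1+|z|)\big).
\]
As for Euler's method, the iterates converge locally uniformly to the flow of $\sum_jV_j$. By Step~2, these flows lie in $\CN(G,M)$.

Now let $\Psi$ be a smooth diffeomorphism of $\R^N$. By Step~1, we may assume that $\Psi(0)=0$ and $D\Psi(0)=I$. The maps $\Psi_s(x)=\Psi(sx)/s$, $s\in(0,1]$, with $\Psi_0$ the identity, form a smooth isotopy. It is generated by the smooth field $V_s=(\partial_s\Psi_s)\circ\Psi_s^{-1}$.

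Fix a compact set of initial points, and a closed ball containing the $1$-neighborhood of their trajectories. On this ball, approximate $V_s$ uniformly by a field that is piecewise constant in $s$, each piece being a finite sum as above. By Gr\"onwall's inequality, with the Lipschitz constant of $V_s$ on the ball, the time-one maps converge to $\Psi$ on the compact set. Thus $\Psi\in\CN(G,M)$.

\smallskip
\noindent\textbf{Step 4: The remaining claims.}
Given a ray-monotone map, replace $\varrho(r,\theta)$ by $\varrho((r-\delta)_+,\theta)$, mollify in $r$ and $\theta$ at a scale smaller than $\delta$, and add $\delta r$. The new profile is smooth, equals $\delta r$ near $r=0$, and has $r$-derivative at least $\delta$. It therefore defines a smooth diffeomorphism. These diffeomorphisms converge locally uniformly to the given map as $\delta\to0$.

Next, suppose that a smooth map $\Psi:\R^N\to\R^N$ satisfies
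\begin{equation}\label{eq:mono}
(\Psi(x)-\Psi(y))\cdot(x-y)\geq\delta|x-y|^2,\qquad\forall x,y,
\end{equation}
for some $\delta>0$. Then $\Psi$ is injective and proper, and its Jacobian is invertible, so it is a diffeomorphism. If $u$ is convex, a mollification of $\nabla u$ plus $\delta x$ satisfies \eqref{eq:mono}. This completes (i).

For (ii), it suffices to approximate a smooth compactly supported $f$. The map $f(x)+\Lambda x$ satisfies \eqref{eq:mono} for large $\Lambda$, so it lies in $\CN(G,2)$. Take $\gamma=-\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radial}}

\begin{proof}
\noindent\textbf{Step 1: Part (i).}
Write $D=D(\varphi)$. If $D>0$, it is attained at radii $0<r_0<r_1$, and Theorem~\ref{thm:lower} gives $\Err_{G,M}(f_\varphi)\geq D/2$. For the converse, put
\[
\psi(r)=\Big(\max_{0\leq s\leq\min\{r,1\}}\varphi(s)-\frac D2\Big)_+ .
\]
This function is continuous and nondecreasing, and $\psi(0)=0$. For $r\leq1$, the maximum lies between $\varphi(r)$ and $\varphi(r)+D$. Since $\varphi\geq0$, we get $|\psi-\varphi|\leq D/2$ on $[0,1]$. The map $r\theta\mapsto\psi(r)\theta$ is ray-monotone, so Proposition~\ref{prop:positive} gives $\Err_{G,M}(f_\varphi)\leq D/2$.

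\smallskip
\noindent\textbf{Step 2: A dense layer that folds along the boundary of a cube.}
Let $0<\varepsilon\leq1/(2N)$. Write $t_q=|z_q|-1$ and $m(z)=\sum_q(t_q)_+$. For $|z|_\infty\leq2$, define
\[
F_p(z)=\sigma(z_p+1)-\sigma(z_p-1)-1-\sum_{q=1}^N\Big[\sigma\big(t_q+\varepsilon(z_p-1)\big)-\sigma\big(t_q-\varepsilon(z_p+1)\big)\Big].
\]
Each of the $2N$ terms in the sum has the form $\sigma(|z_q|-s)=\sigma(z_q-s)+\sigma(-z_q-s)$, where $s\geq0$ is affine in $z_p$. So $F$ is the restriction of a layer on the complete graph with $4N+2$ channels. On the cube $|z|_\infty\leq1$, it is the identity.

We claim that if $|z|_\infty\geq1$ and $m=m(z)\leq\varepsilon^2$, then
\begin{equation}\label{eq:fold}
|F(z)-z|_\infty\leq3\varepsilon^2,\qquad m\leq1-|F(z)|_\infty\leq m+N\varepsilon^3.
\end{equation}
Since $F_p$ is odd in $z_p$, it suffices to examine a coordinate with $z_p\geq0$. All $t_q$ are at most $\varepsilon^2$, so the second term in each bracket vanishes, and
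\[
F_p(z)=1+\min\{t_p,0\}-\Sigma_p,\qquad \Sigma_p:=\sum_q\sigma(t_q+\varepsilon t_p).
\]
We have $0\leq\Sigma_p\leq m+N\varepsilon^3\leq2\varepsilon^2$. This gives the first bound in \eqref{eq:fold}, and also $F_p\geq-2\varepsilon^2\geq-(1-m)$. There are two cases:
\begin{itemize}
\item if $t_p\geq0$, then $1-F_p=\Sigma_p\in[m,m+N\varepsilon^3]$;
\item if $t_p<0$, then $1-F_p\geq|t_p|+m-N\varepsilon|t_p|\geq m$.
\end{itemize}
At least one coordinate is in the first case, which proves \eqref{eq:fold}.

\smallskip
\noindent\textbf{Step 3: Part (ii).}
We may assume that $\varphi\not\equiv0$. By approximating $\varphi$ with $(\varphi-\delta)_+$ and rescaling, we may further assume that $\varphi(r_*)=1$ and that $\varphi=0$ on $[0,\rho]$ for some $\rho>0$. Extend $\varphi$ as a constant beyond $r=1$.

Let $P(r\theta)$ be the point $z$ on the ray through $\theta$ determined by
\[
\begin{cases}
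|z|_\infty=\min\{r/\rho,1\}\,\big(1-\varepsilon^2(1-\varphi(r))\big), & r\leq r_*,\\[2pt]
|z|_\infty\geq1\ \text{ and }\ m(z)=\varepsilon^2(1-\varphi(r)), & r\geq r_*.
\end{cases}
\]
Outside the cube, $m$ increases strictly to infinity along each ray. Hence $P$ is well defined and continuous, and unimodality makes it ray-monotone. The map
\[
Q(y)=\Big(1-\frac{1-|y|_\infty}{\varepsilon^2}\Big)_+\frac y{|y|},\qquad Q(0)=0,
\]
is ray-monotone as well. By Proposition~\ref{prop:positive}, $Q\circ F\circ P\in\CN(G,M)$.

For $r\leq r_*$, the point $P(r\theta)$ lies in the cube, and $Q(F(P(r\theta)))=\varphi(r)\theta$. For $r\geq r_*$, \eqref{eq:fold} shows that the direction of $F(P(r\theta))$ is within $6\sqrt N\varepsilon^2$ of $\theta$, and that its image under $Q$ has length within $N\varepsilon$ of $\varphi(r)$. Therefore
\[
\|Q\circ F\circ P-f_\varphi\|\leq N\varepsilon+6\sqrt N\varepsilon^2.
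\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:realize}}

\begin{proof}
\noindent\textbf{Step 1: The drift.}
Let $n\geq1$ bound the degree of $u$, and put $\kappa_j=(n+1)^j$. The numbers $\beta\cdot\kappa$ are distinct as $\beta$ ranges over the multi-indices of order at most $n$. Let $A$ be the adjacency matrix of a spanning tree of $G$, and set
\[
B=-\mathrm{diag}(\kappa)+\tau A.
\]
For small $\tau>0$, the eigenvalues $\nu_k$ of $B$ are simple and close to $-\kappa_k$, and the numbers $\beta\cdot\nu$ remain distinct.

Moreover, no entry of a unit eigenvector $\xi_k$ vanishes. To see this, let $C=\nu_kI-B$. Let $\Pi$ be the vertex set of the tree path from $i$ to $k$, which has $|\Pi|-1$ edges. As this path is unique, expanding the cofactor gives
\[
\mathrm{adj}(C)_{ik}=\tau^{|\Pi|-1}\det\big(C_{jl}\big)_{j,l\notin\Pi},
\]
where an empty determinant equals $1$. As $\tau\to0$, the determinant tends to $\prod_{j\notin\Pi}(\kappa_j-\kappa_k)$, which is nonzero because $k\in\Pi$. So for small $\tau>0$, the $k$-th column of $\mathrm{adj}(C)$ has no zero entry. This column lies in $\ker C$ and is thus a multiple of $\xi_k$. We fix such a $\tau$.

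\smallskip
\noindent\textbf{Step 2: The costs.}
Fix $i$. Let $Y$ solve $\ud Y_t=BY_t\ud t+\ud W_t$ with $Y_0=x$. Then $Y^i_t$ is Gaussian, with a smooth variance $s(t)$ that does not depend on $x$, and with mean
\[
a(t,x)=\sum_ke^{t\nu_k}y_k,\qquad y_k:=(\xi_k)_i\,(\xi_k\cdot x).
\]
By Step~1, $y_1,\dots,y_N$ are linear coordinates on $\R^N$. For $m\leq n$,
\[
a(t,x)^m=\sum_{\beta_1+\dots+\beta_N=m}\binom m\beta e^{t\,\beta\cdot\nu}\,y^\beta .
\]
The exponentials in this sum are linearly independent in $L^2(0,T)$. A suitable linear combination $\gamma_m$ of them therefore has any prescribed inner products with them. Matching the coefficients of $u$ in the variables $y$ gives
\[
u(x)=\int_0^T\sum_{m=0}^n\gamma_m(t)\,a(t,x)^m\ud t.
\]

Define the Hermite polynomials by $e^{\zeta z-s\zeta^2/2}=\sum_m\mathrm{He}_m(z;s)\zeta^m/m!$. They satisfy $\E\,\mathrm{He}_m(Y^i_t;s(t))=a(t,x)^m$. Take a smooth compactly supported $\chi$ that equals $1$ near $0$, and set
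\[
h^i(t,z)=\chi(z/L)\sum_{m=0}^n\gamma_m(t)\,\mathrm{He}_m(z;s(t)).
\]
The Gaussian tails of $Y^i_t$ are uniform over $t\leq T$ and $x\in\B$. Hence, for large $L$ and all $i$,
\begin{equation}\label{eq:linear}
\Big\|\nabla_x\,\E\int_0^Th^i(t,Y^i_t)\ud t-\nabla u\Big\|\leq\frac\delta3.
\end{equation}

\smallskip
\noindent\textbf{Step 3: The equilibrium.}
Let $P_t$ be the transition semigroup of $Y$. For $t\leq T$, the covariance of $Y_t$ is at least a positive multiple of $tI$. One Gaussian integration by parts therefore gives
\begin{equation}\label{eq:smooth}
\|P_tg\|_{C^{j+1}_b}\leq C_1t^{-1/2}\|g\|_{C^j_b},\qquad 0<t\leq T,\quad j\leq2.
\end{equation}
Let $\mathcal X$ be the Banach space of maps $[0,T]\times\R^N\to\R^N$ whose spatial derivatives of order at most three are bounded and jointly continuous. Regarding $h^i$ as a function of $(t,x)$, define
\[
(\mathcal Tv)^i(t,\cdot)=\int_t^TP_{s-t}\big[h^i(s,\cdot)-R^{-1}H^i(\nabla v(s,\cdot))\big]\ud s,\qquad w:=\mathcal T0.
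\]
The function $w$ does not depend on $R$. Since $H^i$ is quadratic, \eqref{eq:smooth} shows that $\mathcal T$ maps $\mathcal X$ to itself and that
\[
\|\mathcal Tv-\mathcal Tv'\|_{\mathcal X}\leq\frac{C_2}R\big(\|v\|_{\mathcal X}+\|v'\|_{\mathcal X}\big)\|v-v'\|_{\mathcal X},
\]
with $C_2$ independent of $R$. For large $R$, the map $\mathcal T$ is thus a contraction of the closed unit ball around $w$, and its fixed point satisfies $\|v-w\|_{\mathcal X}=O(1/R)$.

The bracket in the definition of $\mathcal T$ has two bounded continuous spatial derivatives. We may therefore differentiate in $t$, and $v$ is a regular solution of \eqref{eq:HJB}. Conversely, by It\^o's formula, any regular solution satisfies $v=\mathcal Tv$. Uniqueness follows from \eqref{eq:smooth} with $j=0$, applied on successive short time intervals.

Finally, $w^i(0,\cdot)$ is the expectation in \eqref{eq:linear}. For large $R$, we obtain $\|\nabla v^i(0,\cdot)-\nabla u\|\leq2\delta/3$. The uniform continuity of $\nabla v^i$ on $[0,T]\times\B$ provides $t_0$.
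\end{proof}

\subsection{Proof of Theorem~\ref{thm:games}}

\begin{proof}
The field $f_0$ in \eqref{eq:f0} is the gradient of $u(x)=-\frac14(1-|x|^2)^2$. Under \eqref{eq:sparse}, Theorem~\ref{thm:lower} with $r_0=1/\sqrt3$ and $r_1=1$ gives $\Err_{G,M}(f_0)\geq\|f_0\|/2$.

Apply Proposition~\ref{prop:realize} to $u$ with accuracy $\eta/\sqrt N$, where $0<\eta<\|f_0\|/2$. For $t\leq t_0$, each $\nabla v^i(t,\cdot)$ is within $\eta$ of $f_0$. So is $-R\hat\alpha(t,\cdot)$, whose $i$-th component is $\partial_iv^i(t,\cdot)$. Any $f$ within $\eta$ of $f_0$ is nonzero and satisfies
\[
\frac{\Err_{G,M}(f)}{\|f\|}\geq\frac{\|f_0\|/2-\eta}{\|f_0\|+\eta}.
\]
The left-hand side is unchanged when $f$ is multiplied by a nonzero constant. Choosing $\eta$ small proves (i).

For (ii), on the complete graph each coordinate of \eqref{eq:layer} is an arbitrary ReLU network with one hidden layer of $M$ units. So (a) implies (b) by \cite{LLPS}. Statement (c) is a special case of (b). If $G$ is not complete, then \eqref{eq:sparse} holds for every $M$, and part (i) with $\delta=1/4$ shows that (c) fails.
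\end{proof}

\end{document}
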